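# LENGTH CONTROL AT POLYLOGARITHMIC COST FOR LANGUAGE MODELS UNDER NESTED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Steering a language model towards a grammar needs a lookahead, the weight of the valid ways to finish the current prefix. For a hidden Markov surrogate and a deterministic context-free constraint, it costs $O(1)$ per token when the length is free. Under a budget of $n$ tokens the best known cost is $\tilde O(n)$ per token, and whether the quadratic total is necessary was left open. We show that it is not. For every deterministic context-free constraint and every weighting of the lengths up to $n$, the exact lookahead costs $O(\log^2 n)$ arithmetic operations per token, after $O(n\log n)$ offline. A finite-precision version costs polylogarithmically many bit operations per token. Its error is an arbitrarily small fraction of the horizonless lookahead, and it assumes nothing about the probability of ending. Both bounds carry a factor $2^{O(\nu)}$, where $\nu$ measures the size of the surrogate and the automaton. Under the Strong Exponential Time Hypothesis, no algorithm with a factor $2^{o(\nu)}$ is truly subquadratic.

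## 1 INTRODUCTION

A structured output often has two requirements. It must parse, and its length must fit a cap, a range or a preference. Constrained generation handles both by reweighting each candidate token $a$,

$$p(a\mid \text{prefix},\ \text{requirements})\ \propto\ \underbrace{p(a\mid\text{prefix})}_{\text{language model}}\ \underbrace{p(\text{requirements}\mid\text{prefix}\cdot a)}_{\text{lookahead}},$$

with the second factor computed in a hidden Markov model (HMM) that stands in for the language model (Zhang et al., 2024).

Each requirement is cheap alone. For a finite automaton with a budget, Ctrl-G reads the lookahead from a table (Zhang et al., 2024). For a deterministic pushdown automaton without a budget, Anonymous (2027, Thm. 3.2) keeps one vector per stack level and pays $O(1)$ per token. The combination has been expensive (Tab. 1). Exact methods take polynomial time per token (Marzouk & de la Higuera, 2022; Scribner et al., 2026). Cheaper methods bound the lookahead within a window (Maene & Van den Broeck, 2026) or use distances to acceptance in place of probabilities (Collura et al., 2026).

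| | class | lengths | precomputation | per token |
|---|---|---|---|---|
| Zhang et al. (2024) | regular | budget | $O(n)$ | $O(1)$ |
| Marzouk & de la Higuera (2022) | unambiguous | budget | $O(n^2)$ | $O(n^2)$ |
| Scribner et al. (2026) | DCFL | budget | $O(n^3)$ | $O(n^3)$ |
| Anonymous (2027) | DCFL | free | $O(1)$ | $O(1)$ |
| Anonymous (2027) | DCFL | budget | $\tilde O(n)$ | $\tilde O(n)$ |
| **Theorem 3.3** | **DCFL** | **any weights** | $O(n\log n)$ | $O(\log^2 n)$ |

Table 1: Arithmetic cost for a fixed surrogate and constraint, amortised under silent moves. DCFL: deterministic context-free languages.

The best exact bound we know is that of Anonymous (2027), which stores a series of $n$ terms at every stack level. That paper shows that this design must write $\Omega(n^2)$ numbers, and asks where the true total cost lies between $\Omega(n)$ and $\tilde O(n^2)$.

We close this gap up to a factor $\log^2 n$, and so extend its coverage theorem from free length to arbitrary length weights (Theorem 3.3). Two observations do the work. If the stack holds polynomial matrices, the next $m$ moves can read only $O(m)$ coefficients of one series. The actual matrices are infinite series, but they are algebraic, and a change of representation makes them polynomial. A second representation makes the algorithm numerically stable (Section 3.1). Both are exponential in the size of the machine, and Section 3.2 gives a matching conditional lower bound. The results are theoretical, and we report no experiments.

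Several ingredients are borrowed. The factorisation over stack levels is due to Esparza et al. (2006), and its use for decoding, with lengths marked by a variable, to Anonymous (2027). Passing windows of coefficients down a product tree is transposed multiplication (Bostan et al., 2003). Our dyadic schedule resembles the oblivious simulation of Pippenger & Fischer (1979). The closest algorithms compose power series in near-linear time, for a polynomial inner series (Brent & Kung, 1978), an algebraic one (van der Hoeven, 2002) or an arbitrary one (Kinoshita & Li, 2024). Transposed, they extract one coefficient from each power of a single series. Here the factors are different matrices, they do not commute, and they are pushed and popped online. The stable version adapts the analytic parametrisation of algebraic functions (Yomdin, 2015), and the lower bound starts from Abboud et al. (2019).

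## 2 PRELIMINARIES

**A surrogate and an automaton.** The alphabet $\Sigma$ contains EOS, which counts towards the length. The HMM has $h$ states and weights $p(a,z\to z')$ with $\sum_{a,z'}p(a,z\to z')=1$.

The constraint, followed by EOS, is accepted by empty stack by a deterministic pushdown automaton. It has $s$ states and stack alphabet $\Gamma$, and starts with one stack symbol. Each pair $(q,\gamma)$ of a state and a top symbol is of one of two kinds.

- A *silent* pair has one move, which pops $\gamma$ and reads nothing.
- A *reading* pair has at most one move per token, which replaces $\gamma$ by at most two symbols.

Every DCFL has an automaton in this standard form (see Stirling, 2002). A deterministic nested-word automaton needs only a bottom marker. We call the HMM and the automaton together the *machine*, write $u=(z,q)$ for a joint state, and measure size by

$$\nu=|\Gamma|\,(hs)^2 .$$

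**Length weights.** A *length weight* is a function $\lambda$ on lengths that equals a constant $\lambda_\infty$ beyond $n$, where $n\ge2$. After $t$ tokens, with stack $\sigma$, the lookahead is

$$\boxed{\ \beta^\lambda_t(u,\sigma)=\sum_{\omega\text{ accepted from }(q,\sigma)}\lambda(t+|\omega|)\;p(\omega\mid z).\ }$$

The horizonless lookahead $\beta$ is the case $\lambda\equiv1$. A budget is $\lambda(\ell)=\mathbf 1[\ell\le n]$. Exact lengths, minimum lengths and soft preferences are other choices. For $t>n$ the lookahead is $\lambda_\infty\beta$, so we consider only the first $n$ tokens.

**The online task.** Tokens arrive one at a time and may depend on earlier answers. Before token $t$, we must output the vector $\beta^\lambda_t(\cdot,\sigma')$ for each of the $O(|\Gamma|^2)$ stacks $\sigma'$ obtained by replacing the current top by at most two symbols. We call this *serving* the lookahead.

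These vectors and the HMM belief score every candidate token. The costs of reading the transition table, updating the belief and forming the scores do not grow with $n$, and we omit them. We charge $O(m\log m)$ arithmetic operations for a product of polynomials of degree $m$. Over a field without suitable roots of unity, the bounds gain a factor $\log\log n$ (Cantor & Kaltofen, 1991).

## 3 THE WINDOWED ALGORITHM

**The lookahead is one coefficient.** Let $\mathbf B_\gamma(x)(u,u')$ be the total weight of the runs that start in $u$ with stack $\gamma$ and empty it in $u'$, with a factor $x$ per token. We call $\mathbf B_\gamma$ the *summary* of $\gamma$.

A completion from $\sigma=\gamma_1\cdots\gamma_k$, with $\gamma_k$ on top, has one automaton run. Cutting it when the height first reaches $k-1,k-2,\dots,0$ shows that the completions have generating function

$$\mathbf v_\sigma(x)=\mathbf B_{\gamma_k}(x)\cdots\mathbf B_{\gamma_1}(x)\,\mathbf 1 .$$

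With $\Lambda(x)=\sum_{\ell=0}^n(\lambda(\ell)-\lambda_\infty)\,x^{-\ell}$, it follows that

$$\boxed{\ \beta^\lambda_t(\cdot,\sigma)=\lambda_\infty\,\mathbf v_\sigma(1)+[x^0]\;x^t\,\Lambda(x)\,\mathbf v_\sigma(x).\ }\tag{1}$$

Here $\mathbf v_\sigma(1)=\beta(\cdot,\sigma)$ is the horizonless lookahead. The second term is the one to compute.

**The summaries solve a quadratic system.** A silent row of $\mathbf B_\gamma$ is a constant unit vector. A reading row is

$$\mathbf B_\gamma(u,\cdot)=x\sum_{a,z'}p(a,z\to z')\,\mathbf B_\rho\big((z',q'),\cdot\big).$$

The sum is over the tokens that have a move. The move on $a$ leads to $q'$ and writes $\rho$, and $\mathbf B_\rho$ is the corresponding product of at most two summaries. Collect the entries of the reading rows in a vector $\mathbf y$, padded with zeros to length $\nu$. Then

$$\mathbf y=x\,F(\mathbf y),\qquad \deg F\le2.\tag{2}$$

This equation determines the power series $\mathbf y$ one coefficient at a time.

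**A few moves read only a few coefficients.** Say that a Laurent polynomial has *radius* at most $\Delta$ if its exponents lie in $[-\Delta,\Delta]$, and suppose the stack holds matrices of that kind. During $m$ moves only $O(m)$ entries near the top can change. Their product has radius $O(\Delta m)$. Everything below them therefore matters only through a *window* of $O(\Delta m)$ coefficients. We keep one window for each $m=1,2,4,\dots$ and refresh it every $m$ moves from the next larger one. A common denominator $d$ can be divided out in advance and multiplied back as needed.

**Lemma 3.1 (windows).** *Let $H\ge2$ be a power of two. Let $X$ and $d$ be Laurent polynomials in $w$ of radius at most $\Delta$, where $\Delta\ge1$. Let $U$ be a vector of $A$ formal two-sided series, whose coefficients with exponents in $[-18\Delta H,18\Delta H]$ are given. Start with an empty stack and a clock $t=0$. An operation pushes an $A\times A$ matrix of radius at most $\Delta$, pops, or increments $t$. After each of fewer than $H$ operations, with stack $P_1,\dots,P_k$, one can return*

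$$[w^0]\;X^t\,d^{\,3H-k}\,P_k\cdots P_1\,U\tag{3}$$

*at worst-case cost $O(A^3\Delta\log H\log(\Delta H))$, after $O(A\Delta H\log(\Delta H))$ offline. Each answer comes from a circuit of truncated polynomial products of depth $O(\log H)$.* (Proof: App. A.)

**The summaries become polynomial in a larger space.** Truncating $\mathbf B_\gamma$ would give $\Delta=n$ and save nothing. But the solution of equation 2 is algebraic (cf. Chomsky & Schützenberger, 1963). All products of its entries lie in one finite-dimensional space over the rational functions. On that space, multiplication by $y_j$ is a rational matrix whose degree does not depend on $n$.

**Lemma 3.2 (lift).** *Over any field, $2^{O(\nu)}$ arithmetic operations and zero tests find a vector $\boldsymbol\theta=(1,\theta_2,\dots,\theta_D)$ of monomials in $\mathbf y$, a polynomial $d(x)\ne0$ and polynomial matrices $R_j(x)$ such that*

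$$d\,y_j\,\boldsymbol\theta=R_j\,\boldsymbol\theta\qquad(j=1,\dots,\nu).$$

*Here $D\le3^\nu$, and $d$ and the $R_j$ have degree at most $\nu\,27^\nu$.* (Proof: App. A.)

Every entry of $\mathbf B_\gamma$ is $0$, $1$ or some $y_j$. Replace it by the block $0$, $dI$ or $R_j$, and call the result $P_\gamma$. For every vector of series $\mathbf v$,

$$P_\gamma(\mathbf v\otimes\boldsymbol\theta)=d\cdot(\mathbf B_\gamma\mathbf v)\otimes\boldsymbol\theta.\tag{4}$$

Take $w=X=x$ and $U=d^{-3H}\Lambda\cdot(\mathbf 1\otimes\boldsymbol\theta)$, expanded as a Laurent series at $0$. By equation 4, expression 3 equals $[x^0]\,x^t\Lambda\,\mathbf v_\sigma\otimes\boldsymbol\theta$. Its coordinates at $\theta_1=1$ are the second term of equation 1.

**Algorithm 1** The windowed algorithm, with costs for a fixed machine.

| | step | cost |
|---|---|---|
| | *Offline* | |
| 1 | find $\boldsymbol\theta$, $d$ and the $P_\gamma$ | $O(1)$ |
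| 2 | expand $U$, initialise the windows, push the start symbol | $O(n\log n)$ |
| | *Online, per token* | |
| 3 | increment the clock | $O(\log^2n)$ |
| 4 | for each $\rho\in\Gamma^{\le2}$: replace the top by $\rho$, read expression 3, restore the top | $O(\log^2n)$ |
| 5 | apply the move of the chosen token, then any silent pops | $O(\log^2n)$ each |

**Theorem 3.3 (coverage with any length weights).** *Let the weights lie in any field, and let $\lambda_\infty=0$. For every machine, Algorithm 1 serves $\beta^\lambda$ exactly, with $2^{O(\nu)}n\log n$ arithmetic operations offline and $2^{O(\nu)}\log^2n$ per token. The bound per token is worst case without silent moves and amortised with them.* (Proof: App. A.)

For an HMM and $\lambda_\infty\ne0$, one adds the horizonless term of equation 1, at $O(1)$ per token. For every fixed DCFL and surrogate, the total cost of budgeted decoding thus lies between $\Omega(n)$ and $O(n\log^2n)$.

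**Any set of lengths has a cheap mask.** The shortest completion decides whether a cap can be met (Anonymous, 2027, Cor. 3.3), but not whether an exact length can. Counting completions modulo a random prime decides both.

**Corollary 3.4 (length mask).** *Let $S\subseteq\{1,\dots,n\}$. The tokens that admit a valid completion with total length in $S$ can be identified with $2^{O(\nu)}\operatorname{polylog}(n|\Sigma|/\delta)$ bit operations per token, amortised, and $n$ times that offline. The mask never admits a wrong token. With probability at least $1-\delta$ it is exact throughout the string.* (Proof: App. A.)

### 3.1 THE SAME WINDOWS AT FINITE PRECISION

Exact probabilities can have $\Theta(n)$ digits, and the lift can cause severe cancellation. Theorem 3.3 alone therefore gives no fast floating-point algorithm. We keep Lemma 3.1 and replace the lift.

**A few arcs make the summaries nearly polynomial.** Write the coefficient in equation 1 as an integral over the circle $|x|=e^{-1/n}$. An algebraic function has boundedly many singularities. Cutting the circle more finely near them gives $O(\log n)$ arcs, on each of which every summary is close to a polynomial of logarithmic degree. We run one copy of Lemma 3.1 per arc, in the Chebyshev basis. Rescaling each level by its horizonless lookahead, a Doob transform, keeps every matrix product bounded.

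**Theorem 3.5 (finite precision).** *Let the HMM probabilities and the values of $\lambda$ be multiples of $2^{-b}$ in $[0,1]$. Let $0<\delta<1/2$ and $\kappa=b+\log(n/\delta)$. A deterministic algorithm serves floating-point values $\hat\beta$ with*

$$\big|\hat\beta-\beta^\lambda_t(u,\sigma)\big|\le\delta\,\beta(u,\sigma),$$

*using $2^{O(\nu)}n\,\kappa^{O(1)}$ bit operations offline and $2^{O(\nu)}\kappa^{O(1)}$ per token. The bound per token is worst case without silent moves and amortised with them.* (Proof: App. B.)

The error bound of Anonymous (2027, Thm. 3.1) is absolute, and needs every hidden state to end the string with positive probability. This one needs no such assumption and scales with $\beta$, which can be exponentially small in the depth. For a budget, it gives the probability of fitting, conditional on acceptance, to within $O(\delta)$. It does not give relative accuracy when that conditional probability is itself below $\delta$.

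### 3.2 THE EXPONENTIAL FACTOR IS NECESSARY

The earlier budgeted algorithm is polynomial in $\nu$ and quadratic in $n$. Ours is exponential in $\nu$ and nearly linear in $n$. Under the Strong Exponential Time Hypothesis (SETH), no algorithm has both advantages. The reason is that $O(\log n)$ stack symbols can write lengths in binary, so a stack can hold many instances of Subset Sum.

**Theorem 3.6 (lower bound).** *Assume SETH, and let $C,\xi>0$. No algorithm meets the error bound of Theorem 3.5 in time $(2^\nu n\kappa)^C$ offline and amortised time $2^{o(\nu)}n^{1-\xi}\kappa^C$ per token. This holds already for budgets, with one hidden state, five automaton states and no silent moves.* (Proof: App. C.)

## 4 CONCLUSION

For a fixed surrogate and deterministic context-free constraint, arbitrary control of the length costs only a polylogarithmic factor more than leaving it free. This holds in exact arithmetic and at finite precision. Under SETH, the factor $2^{O(\nu)}$ is optimal up to the constant in the exponent.

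Three questions remain open. The first is whether $\log^2n$ can be lowered to a constant. The second is whether polylogarithmic bit cost allows an error relative to $\beta^\lambda_t$ itself. The third is practical, since our worst-case constants are far too large for machines of realistic size. The online cost in Theorem 3.5 is exponential only through the number of arcs, and we do not know how many arcs a trained surrogate needs.

## A PROOFS FOR SECTION 3

**Proof of Lemma 3.1.** Let $k_\tau$ and $t_\tau$ be the height and the clock after $\tau$ operations, both zero for $\tau\le0$. A *scale* is a power of two $m\le H$. A *job* at scale $m$ starts at a time $\tau$ divisible by $m$, and its work is spread evenly over the next $m$ operations. It publishes its result at time $\tau+m$, before new jobs start. Arrays are never modified after publication, so a job keeps the inputs it started with.

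*Block products.* For a positive multiple $j$ of $m$, let $\Pi_{m,j}=P_j\cdots P_{j-m+1}$. At scale 1 these are the stack entries. For $m\ge2$, at each time $\tau$ divisible by $m$, put $j=m(\lfloor k_\tau/m\rfloor-2)$. If $j>0$, start a job computing $\Pi_{m,j}=\Pi_{m/2,j}\,\Pi_{m/2,j-m/2}$.

We claim that at every time $\tau^*$,

$$\text{the last published }\Pi_{m,j}\text{ is correct for the current stack whenever }j\le k_{\tau^*}-4m.\tag{5}$$

Use induction on the scale. Every job has correct inputs when it starts, because $j\le k_\tau-4(m/2)$. Given $j\le k_{\tau^*}-4m$, let $\tau_0$ be the last time before $\tau^*$ at which the height was $j+2m$. Then $\tau^*\ge\tau_0+2m$. On $[\tau_0,\tau^*]$ the height is at least $j+2m$, so the lowest $j$ entries do not change.

At the first multiple $\tau\ge\tau_0$ of $m$, the height lies in $[j+2m,j+3m)$. A job for $\Pi_{m,j}$ therefore starts at $\tau$ and publishes by $\tau^*$. It and every later job for this block see the current entries. This proves claim 5.

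*Windows.* For $\tau$ divisible by $m$, define

$$f=\max\{0,\ m(\lfloor k_\tau/m\rfloor-4)\},\qquad c=k_\tau+3m,\qquad Z_{m,\tau}=X^{t_\tau}d^{\,3H-c}P_f\cdots P_1U,$$

with the stack entries of time $\tau$. The *window* of $Z_{m,\tau}$ consists of its coefficients with exponents in $[-18\Delta m,18\Delta m]$.

At scale $H$ we need only $Z_{H,-H}=U$, whose window is given. Offline we compute the windows of $Z_{m,-m}=d^{3m}Z_{2m,-2m}$ for decreasing $m$. The costs sum geometrically to the stated offline bound.

Now let $m\le H/2$, and let $\tau\ge0$ be divisible by $m$. Put $\tau'=2m(\lfloor\tau/2m\rfloor-1)$, so that $\tau-\tau'\in\{2m,3m\}$. The window of $Z_{2m,\tau'}$ is available at time $\tau$. Let $f',c'$ be its parameters. Since $|k_\tau-k_{\tau'}|\le3m$,

$$0\le t_\tau-t_{\tau'}\le3m,\qquad 0\le c'-c\le6m,\qquad 0\le f-f'\le9m.$$

For the last bound, note that before the maximum with $0$ is taken, $f$ lies in $(k_\tau-5m,\,k_\tau-4m]$ and $f'$ in $(k_{\tau'}-10m,\,k_{\tau'}-8m]$. The lowest $f'$ entries do not change between $\tau'$ and $\tau$. Hence

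$$Z_{m,\tau}=X^{t_\tau-t_{\tau'}}\,d^{\,c'-c}\,P_f\cdots P_{f'+1}\;Z_{2m,\tau'}.$$

The multiplier has radius at most $18\Delta m$ and the larger window has radius $36\Delta m$, so the larger window determines the smaller one. The matrix product consists of at most nine blocks of scale $m$, all available by claim 5. The scalar powers come from repeated squaring. A job started at $\tau$ thus computes the window of $Z_{m,\tau}$.

*Answers.* At time $\tau$ the window of $Z_{1,\tau-1}$ is available. With its parameters $f$ and $c$, expression 3 is the constant coefficient of

$$X^{t_\tau-t_{\tau-1}}\,d^{\,c-k_\tau}\,P_{k_\tau}\cdots P_{f+1}\;Z_{1,\tau-1}.$$

The multiplier has at most $1+4+5$ factors, so the window suffices.

*Cost and depth.* A job at scale $m$ costs $O(A^3\Delta m\log(2\Delta m))$, spread over $m$ operations. At most two jobs are active per scale, and summing over the scales gives the bound. Blocks and scalar powers have depth $O(\log H)$. Each window is computed from a window of the next larger scale by $O(1)$ further products. The total depth is $O(\log H)$. □

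**Proof of Lemma 3.2.** Let $\mathbb K$ be the field and $D_0=3^\nu$. Linear dependence among series with coefficients in $\mathbb K$ is unaffected by extending $\mathbb K$. We may therefore prove the bounds over its algebraic closure $\bar{\mathbb K}$.

*The curve.* The $\nu$ equations $Y-xF(Y)=0$ have degree at most 3, and their Jacobian in $Y$ at the origin is the identity. The origin is thus a smooth point of a unique irreducible component of their zero set. This component is a curve with local parameter $x$ and expansion $Y=\mathbf y(x)$. Its function field is $\mathbb L=\bar{\mathbb K}(x,\mathbf y)$. By Bézout's inequality (Heintz, 1983), its degree is at most $D_0$.

On the smooth projective model of the curve, let $E$ be the divisor cut by the hyperplane at infinity. It is effective, has degree at most $D_0$, and bounds the poles of $x$ and of every $y_j$. Let $E_x\le E$ be the polar divisor of $x$. We use three standard facts (Stichtenoth, 2009, §1.4).

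1. $\deg E_x=[\mathbb L:\bar{\mathbb K}(x)]$. Call this number $D$, so $1\le D\le D_0$.
2. For an effective divisor $G$, the functions with poles bounded by $G$ form a space of dimension at most $\deg G+1$.
3. A nonzero function in that space vanishes at any point to order at most $\deg G$.

*Relations have small degree.* Take $G=D_0E+D_0^2E_x$, so $\deg G\le(D+1)D_0^2\le2D_0^3$. Its space contains $x^i\mu$ for all $0\le i\le D_0^2$ and all monomials $\mu$ in $\mathbf y$ of degree at most $D_0$. Since $(D+1)(D_0^2+1)>\deg G+1$, we obtain:

$(\ast)$ Any $D+1$ such monomials satisfy a nontrivial linear relation whose coefficients are polynomials in $x$ of degree at most $D_0^2$.

By fact 3, a relation within these degree bounds holds if and only if it holds modulo $x^{2D_0^3+1}$. Finding one is therefore a linear system of size $2^{O(\nu)}$.

*A basis.* Start from the list $(1)$. Append a product $y_j\theta_i$ whenever it is independent of the list over $\mathbb K(x)$. When no product can be added, the span is closed under multiplication by each $y_j$. The list is then a basis of $\mathbb L$ over $\bar{\mathbb K}(x)$. It has $D$ elements, and $\theta_i$ has degree less than $i$.

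Suppose a product depends on an intermediate list. Its relation to that list is, up to scaling, its unique relation to the final basis. By $(\ast)$, this relation can be chosen with degree at most $D_0^2$. So the linear systems above decide every independence test. They also express each $y_j\theta_i$ in the basis, with numerators and one denominator of degree at most $D_0^2$. Let $d$ be the product of these $\nu D$ denominators. Clearing them gives the $R_j$, and all degrees are at most $\nu D_0^3$. □

**Proof of Theorem 3.3.** Correctness follows from equations 1, 3 and 4. When $\lambda_\infty=0$ these are formal identities, valid over any field.

A candidate token may trigger many silent pops. Line 4 need not perform them, because the silent rows of the summaries already account for them. Each token therefore causes $O(|\Gamma|^2)$ operations, apart from the silent pops actually performed. A token raises the height by at most one, so the first $t$ tokens cause at most $t+1$ such pops. We can thus take $H=O(|\Gamma|^2n)$. Apply Lemma 3.1 with $A=hsD$ and $\Delta=\nu27^\nu$.

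It remains to expand $U$. Its order at $0$ is at least $-3\Delta H-n$, so $O(\Delta H)$ terms of each factor suffice. Newton iteration expands $\mathbf y$, since the Jacobian $I-xF'(\mathbf y)$ is invertible over power series. Each $\theta_i$ then takes one product. Repeated squaring gives $d^{3H}$, which we invert after removing its leading power of $x$. The total is $2^{O(\nu)}n\log n$. □

**Proof of Corollary 3.4.** Take $h=1$, all weights equal to 1, and $\lambda=\mathbf 1_S$. The served values count completions, so they are integers below $|\Sigma|^{n+1}$, where we may assume $|\Sigma|\ge2$. Run Theorem 3.3 modulo a random prime, and admit a token when its residue is nonzero. A nonzero residue certifies a completion.

A string involves $O(\nu^2n)$ counts, and each nonzero count has at most $(n+1)\log_2|\Sigma|$ prime factors. A random prime with $O(\log(\nu n|\Sigma|/\delta))$ bits divides none of the nonzero counts, except with probability $\delta$. The decoder sees only the masks. Until the first error it follows the string it would produce with correct masks, which is independent of the prime. □

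## B FINITE PRECISION: PROOF OF THEOREM 3.5

The strings that empty a given stack from a given state form a prefix-free set. Hence $\mathbf B_\gamma(1)$ has row sums at most 1, and $|\mathbf B_\gamma(x)|\le\mathbf B_\gamma(1)$ entrywise for $|x|\le1$.

By fact 3 of App. A with $G=E$, a nonzero $y_j$ has order at most $3^\nu$. We can therefore detect the zero series and remove them from equation 2. The coefficient of $x^\ell$ is a nonnegative multiple of $2^{-b\ell}$, so each remaining series satisfies

$$y_j(1)\ge2^{-3^\nu b}.\tag{6}$$

**Lemma B.1 (evaluation).** *Let $x$ be a complex rational of at most $L$ bits, with $x=1$ or $|x|<1$. Then $\mathbf y(x)$ can be computed to within $2^{-L}$ in $2^{O(\nu)}(b+L)^{O(1)}$ bit operations.*

*Proof.* The coefficients of $F$ are nonnegative, and the iterates of $xF$ from $0$ increase coefficientwise to $\mathbf y$. So $\mathbf y(1)$ is the least nonnegative fixed point of $F$. As in Etessami & Yannakakis (2009), $y_j(1)\le c$ holds exactly when some $\bar Y\ge0$ satisfies $\bar Y=F(\bar Y)$ and $\bar Y_j\le c$.

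Let $|x|<1$, and let $\bar Y$ be any nonnegative fixed point. Its coordinates are positive by inequality 6. The map $Y\mapsto xF(Y)$ sends the polydisc $|Y|\le\bar Y$ into $|Y|\le|x|\bar Y$. A holomorphic map from a bounded domain into a compact subset of itself has exactly one fixed point (Earle & Hamilton, 1970). Hence $\mathbf y(x)$ is the only $Y$ for which some $\bar Y$ satisfies

$$\bar Y\ge0,\qquad \bar Y=F(\bar Y),\qquad |Y|\le\bar Y,\qquad Y=xF(Y).$$

In both cases, comparing a real or imaginary part with a rational asks whether $O(\nu)$ equations and weak inequalities have a real solution. Slack variables and a sum of squares turn them into one equation of constant degree in $O(\nu)$ variables. Its solvability is decidable in $2^{O(\nu)}$ times a polynomial in the coefficient length (Renegar, 1992). Bisection finishes the proof. □

By inequality 6, the lemma also gives accuracy relative to $y_j(1)$ within the same bound. From now on write $x(\phi)=e^{-1/n+i\phi}$. Near this circle the derivative of $\mathbf y$ is $O(n)$, so its points may be rounded before evaluation.

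We use one fact about approximation. If a function is analytic and bounded by $M$ on the disc $|\phi-\phi_0|<4r$, its Chebyshev interpolant of degree $\Delta$ on $[\phi_0-r,\phi_0+r]$ has error $O(M2^{-\Delta})$ there (Trefethen, 2013, Thm. 8.2).

**Lemma B.2 (arcs; cf. Yomdin, 2015, Thm. 4.1).** *Let $0<\eta<1/2$. In $2^{O(\nu)}(b+\log(n/\eta))^{O(1)}$ bit operations one can split $[0,2\pi]$ into $2^{O(\nu)}\log n$ intervals, and find for each interval polynomials $\hat x$ and $\hat{\mathbf B}_\gamma$ of degree $\Delta=O(\log(1/\eta))$ such that, on that interval,*

$$|\hat x(\phi)-x(\phi)|\le\eta,\qquad|\hat{\mathbf B}_\gamma(\phi)-\mathbf B_\gamma(x(\phi))|\le\eta\,\mathbf B_\gamma(1)\quad\text{entrywise}.$$

*Proof.* Choose rationals $c_j$ with $y_j(1)\le c_j\le2y_j(1)$. By $(\ast)$ applied to $1,y_j,\dots,y_j^D$, the irreducible polynomial $Q_j(x,Y)$ of $y_j$ over $\mathbb Q$ has degree at most $D_0$ in $Y$ and $D_0^2$ in $x$. The linear systems of App. A find it, by minimising first the degree in $Y$ and then the degree in $x$. Their entries have $2^{O(\nu)}b$ bits.

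Consider the leading coefficient of $Q_j$ in $Y$, its discriminant in $Y$, and the polynomials $Q_j(x,\pm2c_j)$. None is identically zero, because $Q_j$ is irreducible and $y_j$ is not constant. Call a complex $\phi$ with $|\phi|\le10\pi$ *bad* if $x(\phi)$ is a root of one of them, for some $j$. There are $2^{O(\nu)}$ bad points. Polynomial-time root finding (Pan, 2002) gives a list of $2^{O(\nu)}$ points that contains one within $1/(8n)$ of each bad point.

Bisect $[0,2\pi]$ recursively. Keep an interval with centre $\phi_0$ and half-length $r$ if $8r\le1/n$, or if no listed point lies within $9r$ of $\phi_0$. Borderline comparisons may be resolved by splitting. At each of the $O(\log n)$ depths, a listed point causes $O(1)$ splits. This bounds the number of intervals.

We claim that, for a kept interval, $y_j(x(\phi))/c_j$ extends analytically to $|\phi-\phi_0|<4r$ and is bounded there by an absolute constant. If $8r\le1/n$, then $|x(\phi)|<1$ on this disc and the bound is 1.

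Otherwise the disc of radius $8r$ contains no bad point. On it $Q_j(x(\phi),\cdot)$ has constant degree and simple roots, so the function continues analytically to the whole disc. The continuation omits the values $2$ and $-2$, and has modulus at most 1 at the centre. Schottky's theorem (Conway, 1978, Ch. XII) bounds every such function by an absolute constant on the disc of half the radius. This proves the claim.

The function $x(\phi)$ is also bounded by an absolute constant on these discs. Chebyshev interpolation now gives the polynomials, with values at the nodes supplied by Lemma B.1. Constant entries of the summaries are kept exactly. □

**Proof of Theorem 3.5.** Throughout, $t\le n$ and the height is at most $n+1$. Apply Lemma B.2 with $\eta=c_0\delta/n^2$, for a small absolute constant $c_0$. By Cauchy's formula, equation 1 reads

$$\beta^\lambda_t(\cdot,\sigma)=\lambda_\infty\mathbf v_\sigma(1)+\frac1{2\pi}\int_0^{2\pi}x^t\,\Lambda(x)\,\mathbf v_\sigma(x)\,d\phi,\qquad x=x(\phi),\tag{7}$$

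and $|\Lambda|\le e(n+1)$ on the circle.

*Rescaling.* Keep one floating-point vector per level, with $\mathbf g_0=\mathbf 1$ and

$$\mathbf B_{\gamma_k}(1)\,\mathbf g_{k-1}\le\mathbf g_k\le(1+\eta)\,\mathbf B_{\gamma_k}(1)\,\mathbf g_{k-1}.$$

All terms are nonnegative, so a push computes $\mathbf g_k$ by rounding upwards from precomputed upper approximations of $\mathbf B_\gamma(1)$. By inequality 6, exponents need $O(\nu+\log(nb))$ bits. By induction,

$$\mathbf v_\sigma(1)\le\mathbf g_k\le(1+O(n\eta))\,\mathbf v_\sigma(1).\tag{8}$$

Define

$$S_k(x)(u,u')=\mathbf B_{\gamma_k}(x)(u,u')\,\frac{\mathbf g_{k-1}(u')}{\mathbf g_k(u)},$$

with a zero row when $\mathbf g_k(u)=0$. In that case the series $\mathbf v_\sigma(x)(u)$ vanishes too. Hence $\mathbf v_\sigma(x)=\operatorname{diag}(\mathbf g_k)\,S_k\cdots S_1\mathbf 1$, and $\|S_k(x)\|_\infty\le1$ for $|x|\le1$.

On each interval, let $P_k$ be the same rescaling of $\hat{\mathbf B}_{\gamma_k}$. Lemma B.2 gives $\|P_k-S_k\|_\infty\le\eta$, so

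$$\|\hat x^tP_k\cdots P_1-x^tS_k\cdots S_1\|_\infty\le(1+\eta)^{t+k}-1=O(n\eta).\tag{9}$$

*One copy of Lemma 3.1 per interval.* For $I=[\phi_0-r,\phi_0+r]$, substitute $\phi=\phi_0+r(w+w^{-1})/2$. This maps $|w|=1$ onto $I$, and turns $\hat x$ and $P_k$ into Laurent polynomials of radius at most $\Delta$. Take $X=\hat x$, $d=1$ and $U=\sum_{j\in\mathbb Z}\mu_jw^{-j}\mathbf 1$, where

$$\mu_j=\frac r{2\pi}\int_0^\pi e^{ij\psi}\,\Lambda\big(x(\phi_0+r\cos\psi)\big)\sin\psi\,d\psi.$$

By linearity and a change of variable, expression 3 equals

$$J_I=\frac1{2\pi}\int_I\hat x^t\,\Lambda\,P_k\cdots P_1\mathbf 1\,d\phi.$$

We perform the operations of Algorithm 1 on every copy, and output $\mathbf g_k(u)\big(\lambda_\infty+\operatorname{Re}\sum_IJ_I(u)\big)$. By equations 7–9, the error before rounding is $O(n^2\eta)\,\beta(u,\sigma)$. For small $c_0$ this is at most $\delta\beta(u,\sigma)/2$.

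*Rounding.* Store all coefficients in Lemma 3.1 with $L$ fractional bits. Multiply polynomials exactly, by packing them into integers, and round after each product. A coefficient of a product is a sum of at most $R=O(hs\Delta H)$ terms.

Every exact product of factors $X$ and $P_k$ that occurs has norm at most $(1+\eta)^{2n+1}\le2$ on $|w|=1$. Its coefficients therefore have modulus at most 2. Also $|\mu_j|=O(n)$, so all exact window coefficients are $O(nR)$. While errors stay below 1, a product multiplies them by at most $(nR)^{O(1)}$ and adds $O(2^{-L})$.

The circuit has depth $O(\log H)$, so the error in $J_I$ is at most $2^{-L}(nR)^{O(\log H)}$. Some $L=(\nu+\kappa)^{O(1)}$, with $L\ge\log n$, makes the sum of these errors at most $\delta/8$. By inequality 8, this and the rounding of the output add less than $\delta\beta(u,\sigma)/2$. Each operation costs $(\nu+\kappa)^{O(1)}$ bit operations per interval, which gives the online bound.

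*The moments.* Offline we need $\mu_j$ for $|j|\le18\Delta H$, to $L$ bits. The function $\Lambda(x(\phi))$ is a trigonometric polynomial of degree at most $n$, with coefficients of modulus at most $e$. It is bounded by $e^{O(n)}$ on $|\phi-\phi_0|<4r$. A Chebyshev interpolant of degree $O(n+L)$ is therefore accurate enough.

We obtain its values at the nodes by the method of Anderson & Dahleh (1996). Compute the first $O(L)$ Taylor coefficients of $\Lambda(x(\phi))$ on a uniform grid of spacing at most $1/n$, with one FFT per order. Then expand from the nearest grid point. The term of order $j$ is at most $e(n+1)/j!$, so this many terms suffice.

One more FFT writes the interpolant as a Laurent polynomial in $e^{i\psi}$. A convolution with the elementary integrals $\int_0^\pi e^{ij\psi}\sin\psi\,d\psi$ then gives all the $\mu_j$. These steps need $O(L)$ working bits and cost $n(\nu+\kappa)^{O(1)}$ per interval, which gives the offline bound. □

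## C LOWER BOUND: PROOF OF THEOREM 3.6

**Precise hypothesis.** We use the direct-OR theorem for Subset Sum of Abboud et al. (2019). Under SETH, for all $g,\epsilon>0$ there is a constant $c$ with the following property. Given $N$ instances, each with at most $c\log N$ positive integers and a target $O(N^g)$, no algorithm decides in time $O(N^{1+g-\epsilon})$ whether at least one is solvable.

Suppose the algorithm excluded by Theorem 3.6 exists. We may assume $C\ge1$ and $\xi<1$. Take $g=1/(27C)$ and $\epsilon=g\xi/2$. Let $T=\Theta(N^g)$ bound the targets $T_i$, and discard all numbers larger than $T$. Split the instances into $\lceil N/T\rceil$ batches of at most $T$.

**The automaton.** Let $J=\lceil\log_2T\rceil$. The stack symbols are the start symbol $\bot$, two markers $\#$ and $?$, and $\mathsf e_0,\dots,\mathsf e_J$. The tokens are $\mathtt 0$, $\mathtt 1$, EOS, and a token $[\gamma]$ for each $\gamma\ne\bot$. The start state is *load*, and the only moves are these.

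| state | top | token | action | next state |
|---|---|---|---|---|
| load | any | $[\gamma]$ | push $\gamma$ | load |
| load | any | $\mathtt 1$ | keep | seek |
| seek | not $\bot$ | $\mathtt 0$ | pop | seek |
| seek | $\#$ | $\mathtt 1$ | pop | take |
| take or drop | $?$ | $\mathtt 0$ | pop | drop |
| take or drop | $?$ | $\mathtt 1$ | pop | take |
| take | $\mathsf e_j$, $j\ge1$ | $\mathtt 0$ | replace by $\mathsf e_{j-1}\mathsf e_{j-1}$ | take |
| take | $\mathsf e_0$ | $\mathtt 0$ | pop | take |
| drop | $\mathsf e_j$ | $\mathtt 0$ | pop | drop |
| take or drop | $\#$ | $\mathtt 0$ | pop | done |
| done | not $\bot$ | $\mathtt 0$ | pop | done |
| done | $\bot$ | EOS | pop | done |

Removing $\mathsf e_j$ takes one token in state *drop* and $2^{j+1}-1$ tokens in state *take*. Let $\langle m\rangle$ be a word with one pair $\mathsf e_j\mathsf e_1$ for each power $2^j$ in the binary expansion of $m$. Removing $\langle m\rangle$ in state *take* then costs exactly $2m$ more tokens than its number of symbols.

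**A batch is a prefix.** Encode an instance with target $T_i$ and numbers $m_1,m_2,\dots$ by the word

$$\#\ \langle T-T_i\rangle\ ?\ \langle m_1\rangle\ ?\ \langle m_2\rangle\cdots,$$

read from the top of the stack. Concatenate the words of a batch, append one more $\#$, and pad with $\mathsf e_0$ to a length $k=O(T\log^2N)$ common to all batches. The prefix consists of the $k$ tokens that load this word above $\bot$, followed by $\mathtt 1$.

An accepted completion leaves *seek* at the marker of exactly one instance $i$, and chooses a subset of its numbers at the symbols $?$. Leaving at the final $\#$ never reaches *done*. Every choice of an instance and a subset gives one accepted completion. If the subset has sum $m$, the whole string has length

$$(k+1)+(k+1)+2(T-T_i+m).$$

Put $n=2k+2T+2$. The batch contains a solvable instance exactly when the prefix extends to an accepted string of length $n$.

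**The surrogate.** Use one hidden state and $b=\lceil\log_2(2n|\Sigma|)\rceil$. Give each token other than $\mathtt 0$ probability $2^{-b}$. Then $\mathtt 0$ has probability at least $1-1/(2n)$. A completion contains at most $r=\lceil c\log N\rceil+2$ other tokens. Any completion reaching total length $n$ therefore has probability at least $\pi_0=2^{-br-1}$.

Run two copies of the algorithm, with budgets $n$ and $n-1$ and with $\delta=\pi_0/5$. After the prefix, the two true lookaheads differ by $0$ if no instance is solvable, and by at least $\pi_0$ otherwise. Since $\beta\le1$, each answer has error at most $\pi_0/5$. The two answers thus decide the batch.

**The time.** We have $\nu=25(J+4)$, so $2^\nu=O(T^{25})$. Also $n=O(T\log^2N)$ and $\kappa=O(\log^2N)$. The machine and the budgets are the same for every batch. The offline phases therefore run once, in time $T^{26C+o(1)}=O(N)$.

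After each batch we restore the memory by undoing its writes. A batch costs $T^{2-\xi+o(1)}$, and all batches together cost

$$N\,T^{1-\xi+o(1)}=N^{1+g-g\xi+o(1)}=O(N^{1+g-\epsilon}).$$

This contradicts the direct-OR theorem. □
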